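# A Sharp Approximation Threshold for Non-Interactive Locally Private Selection among Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hypothesis selection under non-interactive local differential privacy. Each user holds one sample from an arbitrary unknown distribution and sends one private message. The learner must return one of $k$ given candidates whose total variation distance to the unknown distribution is within a factor $C$ of the best, up to a small additive error. The best known protocol with constant $C$ needs $\tilde O(k^{3/2})$ users, and the best known lower bound is nearly linear in $k$. We determine the exponent of $k$ for Gaussian candidates with a common covariance, in any dimension. For every $C>1+2\sqrt2$ the sample complexity is $k^{1+o(1)}$, and for every $3\le C<1+2\sqrt2$ it is $\tilde\Theta(k^2)$. The upper bound rests on a geometric fact: for any $k$ points in Euclidean space there are $k^{1+o(1)}$ subspaces of dimension $k^{o(1)}$ such that every pairwise difference makes an angle of at most roughly $45^\circ$ with one of them. We also obtain $k^{1+o(1)}$ at a constant factor for well-conditioned exponential families and for Boolean product distributions with bounded biases.

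## 1 Introduction

Hypothesis selection is a basic primitive of density estimation (Yatracos, 1985; Devroye and Lugosi, 2001). A learner is given candidate distributions $q_1,\dots,q_k$ and samples from an unknown distribution $p$. It has to find a candidate whose distance to $p$ is at most $C$ times that of the closest candidate, plus an additive error $\alpha$. No assumption is made on $p$.

The number of samples required depends on how the learner may access them. With direct access, $O(\log k/\alpha^2)$ samples suffice for $C=3$, and the dependence on $k$ stays logarithmic under central differential privacy (Bun et al., 2019). Under local differential privacy, each sample is randomized by the user who holds it, and $\Omega(k)$ users are necessary (Duchi and Rogers, 2019; Gopi et al., 2020).

A second parameter is the amount of interaction. If later users can be asked questions that depend on earlier answers, then $O(k)$ users suffice for $C=9$ (Pour et al., 2024). In a non-interactive protocol all questions are fixed in advance. Running a test for every pair of candidates then gives $C=3$ with $\tilde O(k^2)$ users. Gopi et al. (2020) obtained $\tilde O(k)$ when $p$ is one of the candidates, but their protocol does not have a constant approximation factor. The best result known to us with a constant factor is by Kamath et al. (2025), who achieve $C=13$ with $\tilde O(k^{3/2})$ users. They ask whether a near-linear number suffices. To our knowledge, the gap between the exponents $1$ and $3/2$ has remained open even for Gaussian and product candidates, the families that arise in the linear lower bounds.

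For Gaussian candidates a natural attempt is to estimate the mean of $p$ in the span of the $k$ candidate means. However, a small amount of mass placed far in one direction can move that mean. In high dimension a user cannot clip the sample to a constant in every relevant direction, because a typical sample is already large in some of them.

**Our contribution.** We close the gap for Gaussian candidates and show that the answer has a sharp threshold in $C$. Our protocol covers the pairwise differences of the means by a small family of low-dimensional subspaces. It then estimates low-degree moments of $p$ within each subspace. These moments determine a bounded test for every pair covered by the subspace, so many pairs share the same queries. The following is an informal version of the main result.

**Theorem 1 (Informal).** *Consider non-interactive $\varepsilon$-locally private selection among $k$ Gaussians with a common covariance, where $p$ and the dimension are arbitrary. For $\varepsilon\le 1$ and small $\alpha$, the worst-case number of users is*
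$$
\frac{k^{1+o(1)}}{\alpha^2\varepsilon^2}\quad\text{if } C>1+2\sqrt2,
\qquad\qquad
\frac{\tilde\Theta(k^{2})}{\alpha^2\varepsilon^2}\quad\text{if } 3\le C<1+2\sqrt2 .
$$

Here $1+2\sqrt2\approx3.83$. Each user sends a single bit. The upper bound extends, with a larger constant, to a class of sub-Gaussian candidates (Section 6). We do not resolve the question for arbitrary candidates. Our bounds concern the number of users, and we make no claim about running time.

### 1.1 Additional Related Work

Without privacy, $3$ is the optimal factor for general candidates (Bousquet et al., 2019), and recent work has focused on running time (Kale et al., 2026). Afzali et al. (2026) use the structure of univariate densities to avoid generic hypothesis selection under local privacy.

The closest work is that of Kamath et al. (2025). They select a subset of the pairwise tests that dominates all pairs, and pass it to a relaxed minimum distance estimator. We use their estimator, but pairs are dominated by subspaces instead of single tests.

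Several other ingredients have precedents. Polynomial approximation was used for private query release by Thaler et al. (2012) and for non-interactive locally private learning by Zheng et al. (2017). The idea of passing to a part of a graph with few large eigenvalues is due to Arora et al. (2010), and Barak et al. (2012) relate small-set expansion to hypercontractivity. We find such a part by maximizing a bipartite version of the $p$-spectral radius (Keevash et al., 2014). We then iterate hypercontractivity, as in the mixing bounds of Diaconis and Saloff-Coste (1996). Different distance scales are handled by nested nets (Gonzalez, 1985; Har-Peled and Mendel, 2006). The lower bound combines the information contraction method of Duchi et al. (2018) with a contamination that hides low-order statistics, in the spirit of Diakonikolas et al. (2017).

## 2 Problem Setting and Definitions

**Problem Setting.** The learner knows distinct distributions $q_1,\dots,q_k$ on a space $\mathcal X$. There are $n$ users, who hold independent samples from $p$. User $i$ sends a message drawn from $W_i(\cdot\mid z_i)$, where $z_i$ is the user's sample and
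$$W_i(O\mid z)\le e^{\varepsilon}W_i(O\mid z')\qquad\text{for all } z,z' \text{ and all events } O.$$
The channels $W_i$ may depend on the candidates and on public randomness, but not on other messages. Throughout, $\varepsilon,\alpha,\beta\in(0,1]$.

We write $\langle f,q\rangle=\int f\,dq$ and $\|q-q'\|_1=\sup_{|f|\le1}\langle f,q-q'\rangle$. Let $\mathrm{OPT}=\min_u\|q_u-p\|_1$. A protocol is *$(C,\alpha,\beta)$-accurate* if, for every $p$, its output $\hat u$ satisfies
$$\|q_{\hat u}-p\|_1\le C\cdot\mathrm{OPT}+\alpha$$
with probability at least $1-\beta$.

**Properties of the Candidates.** A map $T:\mathcal X\to\mathbb R^d$ is a *sub-Gaussian feature map* if the means $\mu_u=\mathbb E_{q_u}T$ are distinct and
$$\mathbb E_{q_u}\exp\langle v,T-\mu_u\rangle\le\exp(\|v\|^2/2)\qquad\text{for all } u \text{ and all } v\in\mathbb R^d,$$
where $\|\cdot\|$ is the Euclidean norm. By *Gaussian candidates* we mean $q_u=N(\mu_u,I_d)$, with $T(z)=z$. Any common nonsingular covariance reduces to this case by a linear change of variables.

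The construction has two parameters, $\eta\in(0,1/40]$ and $\gamma\in(0,1/2]$. We set
$$D=1+\Big\lfloor e\,\eta^{-4}(\ln 2k)^{\ln(1/\eta)/\gamma}\Big\rfloor .$$

**Definition 1.** A subspace $S\subseteq\mathrm{span}(\mu_1,\dots,\mu_k)$ *dominates* the pair $\{u,w\}$ if
$$\mathrm{dist}(\mu_u-\mu_w,S)^2\le\big(\tfrac12+2\eta\big)\|\mu_u-\mu_w\|^2 .$$

In the upper bounds we assume $k\ge16$ and write
$$\omega_k=(\ln k)^{3/4}(\ln\ln k)^{1/2},$$
so that $e^{O(\omega_k)}=k^{o(1)}$.

## 3 Algorithm

The protocol is given in Algorithm 1. It distinguishes between *queries*, which users answer, and *tests*, which the learner uses to compare candidates. Both take values in $[-1,1]$. There is one test for each pair of candidates, and each test is a linear combination of queries.

---
**Algorithm 1: Selection from Subspace Moments**

**Input:** candidates, a feature map $T$, parameters $\eta,\gamma,\zeta$, and a Lipschitz function $g:\mathbb R\to[-1,1]$.

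1. Construct the blocks with Algorithm 2.
2. Form the queries (1) and the tests (3). Divide the users equally among the queries.
3. A user with sample $z$ and query $h$ sends $+1$ with probability $\frac12\big(1+\tanh(\varepsilon/2)h(z)\big)$, and $-1$ otherwise.
4. Estimate $\langle h,p\rangle$ by the average message for $h$, divided by $\tanh(\varepsilon/2)$. By linearity, obtain an estimate $\hat f$ of $\langle f,p\rangle$ for each test $f$.

**Output:** $\hat u\in\arg\min_u\max_f|\langle f,q_u\rangle-\hat f|$.

---

Step 3 is randomized response (Warner, 1965). It is $\varepsilon$-private because $\frac{1+\tanh(\varepsilon/2)}{1-\tanh(\varepsilon/2)}=e^\varepsilon$.

The pairs are grouped into *blocks*. A block $(c,S,r)$ consists of a center $c\in[k]$, a subspace $S$ and a scale $r$. At each scale, Algorithm 2 first keeps a set of means that are separated from each other and close to all the others. It then repeatedly picks a subspace and discards the pairs at one center that this subspace dominates.

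---
**Algorithm 2: Block Construction**

**Input:** means $\mu_1,\dots,\mu_k$ and parameters $\eta,\gamma$.

1. Order the means so that each is a farthest remaining point from the set of its predecessors. Let $d_i$ be the distance from $\mu_i$ to that set, with $d_1=\infty$. Put $\mathrm{Net}(\delta)=\{i:d_i>\delta\}$.
2. For each $r\in\{2^j:j\in\mathbb Z\}$, let $E_r$ be the set of pairs in $\mathrm{Net}(\eta r)$ whose distance lies in $[0.8r,2.4r]$. While $E_r$ is nonempty:
   - choose $c$ and a subspace $S$ of dimension at most $D$ that maximize the number of pairs in $E_r$ that contain $c$ and are dominated by $S$;
   - record the block $(c,S,r)$ and remove those pairs from $E_r$.

**Output:** the recorded blocks.

---

Only finitely many of the sets $E_r$ are nonempty. The following proposition is the geometric core of the paper.

**Proposition 1.** *Algorithm 2 outputs at most $2600\,\eta^{-2}\log_2(10/\eta)\,k^{1+2\gamma}\ln k$ blocks. Every pair $u<w$ can be assigned a block $(c,S,r)$ and a unit vector $y_{uw}\in S$ such that*
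$$r\le\|\mu_u-\mu_w\|<2r,\qquad \|\mu_u-\mu_c\|\le 3r,\qquad\|\mu_w-\mu_c\|\le3r,$$
$$\langle y_{uw},\mu_u-\mu_w\rangle\ \ge\ \frac{1-9\eta}{\sqrt2}\,\|\mu_u-\mu_w\|\ \ge\ \frac12\|\mu_u-\mu_w\| .$$

The proof is in Appendix B.

We now define the queries of a block $(c,S,r)$. Let $g$ be $L$-Lipschitz, let $\zeta\in(0,1)$, and set
$$s=\max\{1,r\},\qquad R=3+\sqrt{2\ln(32k^2/\zeta^2)},\qquad m=\lceil24LR/\zeta\rceil .$$
Let $\xi(z)$ be the orthogonal projection of $(T(z)-\mu_c)/(Rs)$ onto $S$, with coordinates $\xi_i(z)$ in a fixed orthonormal basis of $S$. Let $\mathcal Y$ consist of the basis vectors and the vectors $y_{uw}$ of all pairs assigned to the block. Call $z$ *admissible* if $|\langle y,\xi(z)\rangle|\le1$ for all $y\in\mathcal Y$. The queries of the block are
$$
h(z)=\mathbb 1[z\text{ admissible}]\ \prod_i\xi_i(z)^{j_i},\qquad j_i\in\{0,1,\dots\},\quad \sum_i j_i\le m. \tag{1}
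$$

For a pair $u<w$ assigned to the block, define
$$
t_{uw}(z)=\frac1s\Big\langle y_{uw},\,T(z)-\frac{\mu_u+\mu_w}2\Big\rangle . \tag{2}
$$
Since $y_{uw}\in S$, we have $t_{uw}(z)=R\langle y_{uw},\xi(z)\rangle+t_0$ for a constant $t_0$. By Lemma 3 in Appendix A, there is a polynomial $P_{uw}$ of degree at most $m$ such that $|P_{uw}(x)|\le1$ and $|P_{uw}(x)-g(Rx+t_0)|\le\zeta/2$ on $[-1,1]$. The test of the pair is
$$
f_{uw}(z)=\mathbb 1[z\text{ admissible}]\ P_{uw}\big(\langle y_{uw},\xi(z)\rangle\big). \tag{3}
$$
It is bounded by $1$ at every point of $\mathcal X$, which is why we need no assumption on $p$.

**Lemma 1.** *Let $T$ be a sub-Gaussian feature map and let $\gamma=\frac12(\ln k)^{-1/4}(\ln\ln k)^{1/2}$. Let $M$ be the total number of queries and let $B=3^{m+1}D^{m/2}$. Then:*

1. *Each test is a linear combination of queries, with absolute coefficients summing to at most $B$.*
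2. *For each $u<w$ and each $q\in\{q_u,q_w\}$, we have $\|f_{uw}-g(t_{uw})\|_{L_2(q)}\le\zeta$.*
3. *$MB^2\le k\,e^{O(\omega_k)}$, with an implied constant that depends only on $\eta,\zeta,L$.*

The next lemma applies the relaxed minimum distance argument of Kamath et al. (2025, Theorem 8) to these tests.

**Lemma 2.** *In the setting of Lemma 1, suppose that $\langle f_{uw},q_u-q_w\rangle\ge\phi\|q_u-q_w\|_1$ for some $\phi>0$ and all $u<w$. Then Algorithm 1 is $(1+2/\phi,\alpha,\beta)$-accurate whenever*
$$n\ \ge\ M\Big\lceil\frac{72B^2\ln(2M/\beta)}{\phi^2\alpha^2\varepsilon^2}\Big\rceil .$$

Both lemmas are proved in Appendix C.

## 4 Analysis Above the Threshold

**Theorem 2.** *For every $C>1+2\sqrt2$ there is a constant $c_1$ with the following property. For any $k\ge16$ Gaussian candidates in any dimension, Algorithm 1 with suitable parameters is $(C,\alpha,\beta)$-accurate whenever*
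$$n\ \ge\ \frac{k\,e^{c_1\omega_k}\ln(2/\beta)}{\alpha^2\varepsilon^2}.$$

For Gaussian candidates this improves both the exponent $3/2$ and the factor $13$ of Kamath et al. (2025). The bound does not depend on the dimension or on the distances between the means.

**Proof sketch.** The main step is to find one good block for any set of pairs of comparable length. We put a probability distribution on the pairs under which the random walk on the corresponding graph is hypercontractive. This costs a factor of order $k^{2\gamma}$, and it forces the walk to have fewer than $D$ singular values above $\eta$.

The corresponding singular functions define a subspace $V$. Orthogonally to $V$, the two endpoints of a random pair are almost uncorrelated. Adding one endpoint to $V$ therefore captures about half of the squared length of the difference. This gives the constant $1/\sqrt2$ in Proposition 1.

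Finally, we take $g$ close to the sign function. Then $f_{uw}$ is close to a halfspace test in direction $y_{uw}$, which retains almost a $1/\sqrt2$ fraction of $\|q_u-q_w\|_1$. Lemma 2 gives a factor close to $1+2\sqrt2$. The full proof is in Appendices B–D.

## 5 Analysis Below the Threshold

**Theorem 3.** *For every $1\le C<1+2\sqrt2$ there are $\alpha_0,c_2>0$ with the following property. For all $k\ge2$ and $\alpha\le\alpha_0$, there are $k$ Gaussian candidates for which every $(C,\alpha,1/3)$-accurate protocol needs*
$$n\ \ge\ \frac{c_2\,k^2}{\alpha^2\varepsilon^2}.$$
*Moreover, for every $C\ge1$, $k\ge 2$ and $\alpha\le1/2$, there are $k$ Gaussian candidates that require $n\ge\lfloor k/2\rfloor/(164\alpha^2\varepsilon^2)$.*

For $3\le C<1+2\sqrt2$, the first bound matches, up to a logarithm, the $O(k^2\log k/(\alpha^2\varepsilon^2))$ users needed to run all pairwise tests (Kamath et al., 2025, Theorem 11 with $\phi=1$). The second is a Gaussian version of the known linear lower bound, included for completeness. It shows that Theorem 2 is optimal up to $k^{o(1)}$. Together these results give Theorem 1.

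**Proof sketch.** Let $q_u$ be the standard Gaussian shifted by a small amount $r$ in coordinate $u$. For each pair $u,w$ we perturb $q_u$ and $q_w$ so that the perturbed distributions have the same one-dimensional marginals. The total perturbation needed is the distance between two Gaussians whose means are $r$ apart, whereas the means of the candidates are $\sqrt2r$ apart. We split the perturbation equally between the two distributions and concentrate it on a set of small measure. Every wrong candidate is then about $1+2\sqrt2$ times farther away than the right one.

Since the marginals agree, the $\binom k2$ differences are orthogonal. A private message can therefore carry only $O(\varepsilon^2r^2/k^2)$ information about a typical pair. The full proof is in Appendix E.

## 6 Extension to Sub-Gaussian Candidates

The construction uses only a sub-Gaussian feature map. To obtain a constant factor, it is enough that the features also detect the distances between the candidates. Let $H(q,q')=\|\sqrt q-\sqrt{q'}\|_2$ be the Hellinger distance.

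**Theorem 4.** *Let $\kappa\ge2$. Suppose that $k\ge16$ candidates have a sub-Gaussian feature map with $H(q_u,q_w)\le\kappa\|\mu_u-\mu_w\|$ for all $u,w$. Then the conclusion of Theorem 2 holds with*
$$C=1+32\kappa\big(1+2\sqrt{\ln(16\kappa)}\big)$$
*and with $c_1$ depending only on $\kappa$.*

The proof is in Appendix F, where we also check the assumptions for two classes, in any dimension:

- Product distributions on $\{-1,1\}^d$ whose coordinate means lie in $[-b,b]$ for some $b<1$. Here $\kappa=\max\{2,\,1/(2\sqrt{1-b^2})\}$.
- Exponential families whose log-partition function $A$ satisfies $I/K_0\preceq\nabla^2A\preceq I$ on all of $\mathbb R^d$. Here $\kappa=\max\{2,K_0/2\}$.

In both cases $p$ remains arbitrary.

## 7 Conclusion

Kamath et al. (2025) asked whether non-interactive locally private hypothesis selection is possible with a near-linear number of users. For Gaussian candidates we have determined the exponent of $k$ at every factor $C\ge3$ other than $1+2\sqrt2$: it is $2$ below this value and $1$ above it. The exponent is also $1$, at a constant factor, for the classes of Section 6. We have not determined the exponent for arbitrary candidates, nor whether the overhead $e^{O(\omega_k)}$ can be made polylogarithmic.

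## References

- M. Afzali, H. Ashtiani, and S. Sabato. Efficient agnostic learning of univariate densities under local differential privacy. arXiv:2610.21033, 2026.
- S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *FOCS*, 2010.
- B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.
- O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.
- M. Bun, G. Kamath, T. Steinke, and Z. S. Wu. Private hypothesis selection. *NeurIPS*, 2019.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*, 1996.
- I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
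- J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
- J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.
- T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 1985.
- S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu, and H. Zhang. Locally private hypothesis selection. *COLT*, 2020.
- S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing*, 2006.
- S. Kale, A. Shaeiri, and K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.
- G. Kamath, A. F. Pour, M. Regehr, and D. P. Woodruff. Query-efficient locally private hypothesis selection via the Scheffé graph. *NeurIPS*, 2025. arXiv:2509.16180.
- P. Keevash, J. Lenz, and D. Mubayi. Spectral extremal problems for hypergraphs. *SIAM Journal on Discrete Mathematics*, 2014.
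- A. F. Pour, H. Ashtiani, and S. Asoodeh. Sample-optimal locally private hypothesis selection and the provable benefits of interactivity. *COLT*, 2024.
- T. Rivlin. *An Introduction to the Approximation of Functions*. Blaisdell, 1969.
- J. Thaler, J. Ullman, and S. Vadhan. Faster algorithms for privately releasing marginals. *ICALP*, 2012.
- S. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *JASA*, 1965.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.
- K. Zheng, W. Mou, and L. Wang. Collect at once, use effectively: making non-interactive locally private learning possible. *ICML*, 2017.

## A Tools

**Lemma 3.** *Let $F:[-1,1]\to[-1,1]$ be $L'$-Lipschitz and let $m\ge1$. There is a polynomial $P$ of degree at most $m$ with $|P|\le1$ and $|P-F|\le12L'/m$ on $[-1,1]$. The absolute coefficients of $P$ sum to at most $3^{m+1}$.*

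*Proof.* Jackson's theorem (Rivlin, 1969, Chapter 1) gives a polynomial of degree at most $m$ within $6L'/m$ of $F$ on $[-1,1]$. Dividing it by $1+6L'/m$ makes it bounded by $1$ and at most doubles the error.

The Chebyshev coefficients of a polynomial bounded by $1$ are at most $2$ in absolute value. By the three-term recurrence, the absolute coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. Finally, $2\sum_{j\le m}3^j\le3^{m+1}$. ∎

**Lemma 4.** *If $\|h\|_{L_2(q)}\le x$ and $\|h\|_{L_2(q')}\le x$, then $|\langle h,q-q'\rangle|\le2xH(q,q')$. In particular, $\|q-q'\|_1\le2H(q,q')$.*

*Proof.* Write $q-q'=(\sqrt q-\sqrt{q'})(\sqrt q+\sqrt{q'})$ and apply Cauchy–Schwarz, using $\|h(\sqrt q+\sqrt{q'})\|_2\le 2x$. ∎

We also use the standard formulas for two Gaussians with identity covariance whose means are at distance $\rho$. With $\Phi$ the standard normal distribution function,
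$$\|q-q'\|_1=\Psi(\rho):=4\Phi(\rho/2)-2,\qquad H(q,q')^2=2\big(1-e^{-\rho^2/8}\big).$$
The function $\Psi$ is increasing and concave on $[0,\infty)$, with $\Psi(0)=0$, $\Psi'(0)=\sqrt{2/\pi}$ and $\Psi(1)>3/4$. Hence
$$
\Psi(\rho)\ge\tfrac34\min\{1,\rho\},\qquad H(q,q')\le\min\{\rho/2,\sqrt2\}\le2\Psi(\rho). \tag{4}
$$

## B Properties of the Blocks

We first show that every bipartite graph carries a distribution on its edges with few large singular values. We use it to find one good block, and then count the blocks.

### B.1 A Weighting with Few Large Singular Values

**Lemma 5.** *Let $A$ be a $0/1$ matrix with $N\ge1$ ones and at most $2k_0$ rows and $2k_0$ columns, where $k_0\le k$. There are nonnegative vectors $a,b$ with $\|a\|,\|b\|\le1$ and*
$$\Lambda:=a^\top Ab\ \ge\ N/(2k_0)^{1+\gamma}$$
*for which the following holds. Let $(U,W)$ take the value $(u,w)$ with probability $A_{uw}a_ub_w/\Lambda$. There is a space $\mathcal U$ of functions of $U$, of dimension at most $D-1$, such that*
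$$\big\|\mathbb E[f(U)\mid W]\big\|_{L_2}\le\eta\,\|f(U)\|_{L_2}\qquad\text{for every } f \text{ orthogonal to }\mathcal U \text{ in } L_2 .$$

*Proof.* Let $\sigma=2/(1+\gamma)$ and let $\sigma^*=2/(1-\gamma)$ be its conjugate exponent. Choose nonnegative $a,b$ that maximize $a^\top Ab$ subject to $\|a\|_{\ell_\sigma}=\|b\|_{\ell_\sigma}=1$. Their Euclidean norms are at most $1$ because $\sigma<2$. Comparing with constant vectors gives $\Lambda\ge N/(2k_0)^{2/\sigma}=N/(2k_0)^{1+\gamma}$.

**Hypercontractivity.** The equality case of Hölder's inequality gives $Ab=\Lambda a^{\sigma-1}$ and $A^\top a=\Lambda b^{\sigma-1}$, with powers taken coordinatewise. So $U$ has law $\pi(u)=a_u^\sigma$, and $W$ has law $b_w^\sigma$. Function norms below refer to these laws, and vertices of probability zero are ignored. By the maximality of $\Lambda$, all functions $f,f'$ satisfy
$$\mathbb E|f(U)f'(W)|=\frac{(a|f|)^\top A\,(b|f'|)}{\Lambda}\le\|f\|_{L_\sigma}\|f'\|_{L_\sigma}.$$
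Let $Qf'=\mathbb E[f'(W)\mid U]$, with adjoint $Q^*f=\mathbb E[f(U)\mid W]$. By duality, both are contractions from $L_\sigma$ to $L_{\sigma^*}$.

For $t\ge\sigma$, Jensen's inequality gives $|Qf'|^{t/\sigma}\le Q(|f'|^{t/\sigma})$. Taking $L_{\sigma^*}$ norms shows that $Q$ is a contraction from $L_t$ to $L_{t\sigma^*/\sigma}$. The same holds for $Q^*$. Note that $\sigma^*/\sigma=(1+\gamma)/(1-\gamma)\ge e^{2\gamma}$. Therefore, with
$$\ell=\Big\lceil\frac{\ln\ln2k}{4\gamma}\Big\rceil,\qquad t=2\ln2k,$$
the operator $(QQ^*)^\ell$ is a contraction from $L_2$ to $L_t$.

**Dimension.** Let $\mathcal U$ be the span of the eigenfunctions of $QQ^*$ with eigenvalue greater than $\eta^2$. If $f\perp\mathcal U$, then $\|Q^*f\|_{L_2}\le\eta\|f\|_{L_2}$, as required. Every $f\in\mathcal U$ equals $(QQ^*)^\ell f_0$ for some $f_0$ with $\|f_0\|_{L_2}\le\eta^{-2\ell}\|f\|_{L_2}$. Hence
$$\|f\|_{L_t}\le\eta^{-2\ell}\|f\|_{L_2}\qquad\text{for all } f\in\mathcal U .$$

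Let $(f_j)$ be an orthonormal basis of $\mathcal U$ and let $\Theta(u)=\sum_jf_j(u)^2$. The function $\sum_jf_j(u)f_j$ has $L_2$ norm $\Theta(u)^{1/2}$ and takes the value $\Theta(u)$ at $u$. Thus $\pi(u)^{1/t}\Theta(u)\le\eta^{-2\ell}\Theta(u)^{1/2}$. By concavity,
$$\dim\mathcal U=\sum_u\pi(u)\Theta(u)\le\eta^{-4\ell}\sum_u\pi(u)^{1-2/t}\le\eta^{-4\ell}(2k)^{2/t}=e\,\eta^{-4\ell}.$$
Since $\eta^{-4\ell}\le\eta^{-4}(\ln2k)^{\ln(1/\eta)/\gamma}$, we get $\dim\mathcal U\le D-1$. ∎

### B.2 Finding One Block

**Lemma 6.** *Let $E$ be a set of $N\ge k_0$ pairs among $k_0$ of the means, whose lengths differ by a factor of at most $3$. There are an index $c$ and a subspace of dimension at most $D$ that dominates at least*
$$\frac{\eta^2N}{1296\,k_0^{1+2\gamma}}$$
*pairs of $E$ containing $c$.*

*Proof.* Orient the pairs arbitrarily, and view them as a bipartite graph with tails on the left and heads on the right. Let $\Delta=\lceil N/k_0\rceil\le2N/k_0$. Split each vertex of degree $j$ into $\lceil j/\Delta\rceil$ copies of degree at most $\Delta$, each carrying the mean of the original vertex. Each side then has at most $k_0+N/\Delta\le2k_0$ vertices. Apply Lemma 5 to the biadjacency matrix $A$ of this graph.

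**The common subspace.** Define
$$V=\big\{\mathbb E[f(U)\mu_U]:f\in\mathcal U\big\},$$
so that $\dim V\le D-1$. Let $X$ and $Y$ be the projections of $\mu_U$ and $\mu_W$ onto $V^\perp$. Then $\mathbb E[f(U)X]=0$ for every $f\in\mathcal U$, so each coordinate of $X$ is orthogonal to $\mathcal U$. By Lemma 5 and Cauchy–Schwarz,
$$\mathbb E\langle X,Y\rangle\le\eta\sqrt{\mathbb E\|X\|^2\,\mathbb E\|Y\|^2}.$$
Writing $\theta=\mu_U-\mu_W$, we obtain
$$\mathbb E\|\theta\|^2\ge\mathbb E\|X-Y\|^2\ge(1-\eta)\big(\mathbb E\|X\|^2+\mathbb E\|Y\|^2\big).$$

**Adding an endpoint.** Suppose that $\mathbb E\|Y\|^2\le\mathbb E\|X\|^2$. In the other case, exchange left and right in the rest of the proof. For a left vertex $u$, let $S_u=V+\mathrm{span}(\mu_u)$. Then $\mathrm{dist}(\theta,S_U)\le\|Y\|$, and so
$$\mathbb E\,\mathrm{dist}(\theta,S_U)^2\le\frac{\mathbb E\|\theta\|^2}{2(1-\eta)} .$$
Call an edge $(u,w)$ *good* if $S_u$ dominates it. Definition 1 gives
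$$\mathbb E\big[\|\theta\|^2\,\mathbb 1[\text{not good}]\big]\le\frac{\mathbb E\|\theta\|^2}{(1-\eta)(1+4\eta)}\le(1-\eta)\,\mathbb E\|\theta\|^2 .$$
Good edges thus carry at least an $\eta$ fraction of $\mathbb E\|\theta\|^2$. Squared lengths differ by a factor of at most $9$, so $(U,W)$ is good with probability at least $\eta/9$.

**Counting good edges.** Let $A'$ be the $0/1$ matrix of good edges and let $J$ be its largest row sum. Its column sums are at most $\Delta$, so its operator norm is at most $\sqrt{J\Delta}$. Hence
$$\eta\Lambda/9\le a^\top A'b\le\sqrt{J\Delta}.$$
Using the bounds on $\Lambda$ and $\Delta$, and $\gamma\le1/2$,
$$J\ge\frac{\eta^2}{81}\cdot\frac{N^2}{(2k_0)^{2+2\gamma}}\cdot\frac{k_0}{2N}\ge\frac{\eta^2N}{1296\,k_0^{1+2\gamma}}.$$
A row with sum $J$ provides the index $c$ and the subspace. ∎

### B.3 Proof of Proposition 1

The radii $d_i$ are nonincreasing. It follows that distinct means in $\mathrm{Net}(\delta)$ are more than $\delta$ apart, and that every mean is within $\delta$ of $\mathrm{Net}(\delta)$.

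**Blocks at one scale.** Let $k_r$ be the number of endpoints of the initial set $E_r$, and suppose that $k_r\ge2$. Initially there are fewer than $k_r^2$ pairs. While at least $k_r$ remain, Lemma 6 shows that each block removes at least a fraction $\eta^2/(1296k_r^{1+2\gamma})$ of them. So fewer than $k_r$ pairs remain after $\lceil1296\eta^{-2}k_r^{1+2\gamma}\ln k_r\rceil$ blocks. Each further block removes at least one pair. The number of blocks at scale $r$ is therefore at most $1300\,\eta^{-2}k_r\,k^{2\gamma}\ln k$.

**Summing over scales.** Every endpoint in $\mathrm{Net}(5r)$ has a partner in $\mathrm{Net}(\eta r)$ within distance $2.4r$. Points of $\mathrm{Net}(5r)$ are more than $5r$ apart, so these partners are distinct and lie outside $\mathrm{Net}(5r)$. Thus
$$k_r\le2\,|\mathrm{Net}(\eta r)\setminus\mathrm{Net}(5r)| .$$
An index $i$ belongs to this difference only if $\eta r<d_i\le5r$, which holds for at most $\log_2(10/\eta)$ dyadic values of $r$. Hence $\sum_rk_r\le2k\log_2(10/\eta)$, which gives the stated number of blocks.

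**Assigning pairs.** Fix $u<w$, let $\theta=\mu_u-\mu_w$, and choose the dyadic $r$ with $r\le\|\theta\|<2r$. Let $\bar u,\bar w\in\mathrm{Net}(\eta r)$ be nearest to $u,w$, and let $\bar\theta=\mu_{\bar u}-\mu_{\bar w}$. Then $\|\theta-\bar\theta\|\le2\eta r$, so $\{\bar u,\bar w\}$ belongs to the initial set $E_r$. Assign to $u,w$ the block $(c,S,r)$ that removed this pair. Since $c\in\{\bar u,\bar w\}$, both $\mu_u$ and $\mu_w$ are within $2r+\eta r\le3r$ of $\mu_c$.

Let $y_{uw}$ be the normalized projection of $\bar\theta$ onto $S$. Then
$$\langle y_{uw},\theta\rangle\ge\sqrt{\tfrac12-2\eta}\,\|\bar\theta\|-2\eta\|\theta\|\ge\Big(\frac{(1-4\eta)(1-2\eta)}{\sqrt2}-2\eta\Big)\|\theta\|\ge\frac{1-9\eta}{\sqrt2}\|\theta\| .$$
This is at least $\|\theta\|/2$ because $\eta\le1/40$. ∎

## C Properties of the Tests

*Proof of Lemma 1.* The stated $\gamma$ lies in $(0,1/2]$ for $k\ge16$.

For part 1, the coordinates of $y_{uw}$ in the basis of $S$ have $\ell_1$ norm at most $\sqrt D$. So the absolute coefficients of $\langle y_{uw},\xi\rangle^j$, as a polynomial in $\xi$, sum to at most $D^{j/2}$. The claim follows from Lemma 3.

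For part 2, note that $|\mathcal Y|\le k+\binom k2\le k^2$. For every $y\in\mathcal Y$, Proposition 1 and $s=\max\{1,r\}$ give
$$R\,|\langle y,\xi(z)\rangle|\le|\langle y,T(z)-\mu_u\rangle|+3 .$$
By the sub-Gaussian tail bound and a union bound, a sample from $q_u$ is inadmissible with probability at most $2k^2e^{-(R-3)^2/2}=\zeta^2/16$. The difference $|f_{uw}-g(t_{uw})|$ is at most $\zeta/2$ at admissible points and at most $1$ elsewhere. Its second moment under $q_u$ is therefore at most $\zeta^2/4+\zeta^2/16\le\zeta^2$. The same argument applies to $q_w$.

For part 3, each block has at most $(D+1)^m$ queries. We have $m=O(\sqrt{\ln k})$ and $\ln D=O(\gamma^{-1}\ln\ln k)$. By Proposition 1,
$$\ln\frac{MB^2}{k}=O\Big(\gamma\ln k+\frac{\sqrt{\ln k}\,\ln\ln k}{\gamma}\Big)=O(\omega_k).\qquad∎$$

*Proof of Lemma 2.* Each query has $n_0=\lfloor n/M\rfloor$ users, its estimate is unbiased, and $\tanh(\varepsilon/2)\ge\varepsilon/3$. By Hoeffding's inequality, its error exceeds $x$ with probability at most $2\exp(-n_0x^2\varepsilon^2/18)$. Take $x=\phi\alpha/(2B)$. By a union bound and part 1 of Lemma 1, with probability at least $1-\beta$ all tests satisfy $|\hat f-\langle f,p\rangle|\le\phi\alpha/2$.

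Work on this event and let $u^*$ attain $\mathrm{OPT}$. Since the tests are bounded by $1$,
$$\max_f|\langle f,q_{u^*}\rangle-\hat f|\le\mathrm{OPT}+\phi\alpha/2 .$$
The minimizer $\hat u$ satisfies the same bound. If $\hat u\ne u^*$, the test of this pair gives
$$\phi\|q_{\hat u}-q_{u^*}\|_1\le2\,\mathrm{OPT}+\phi\alpha .$$
The triangle inequality finishes the proof. ∎

## D Proof of Theorem 2

Take $\zeta=\eta$, take $\gamma$ as in Lemma 1, and let $g(x)$ be $x/\eta^2$ clipped to $[-1,1]$. Fix $u<w$ and write
$$\rho=\|\mu_u-\mu_w\|,\qquad\rho'=\langle y_{uw},\mu_u-\mu_w\rangle\le\rho,\qquad t=t_{uw}.$$
Under $q_u$ and $q_w$, the variable $t$ is normal with mean $\rho'/(2s)$ and $-\rho'/(2s)$ respectively, and with variance $1/s^2$. By the concavity of $\Psi$ and Proposition 1,
$$
\langle\operatorname{sign}t,\,q_u-q_w\rangle=\Psi(\rho')\ge\frac{\rho'}\rho\Psi(\rho)\ge\frac{1-9\eta}{\sqrt2}\,\Psi(\rho). \tag{5}
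$$

Under either candidate, the density of $t$ is at most $2$ on $[-1/8,1/8]$. This is clear if $s=1$. Otherwise $s=r\le\rho$, so the mean of $t$ has absolute value at least $1/4$. The density on the interval is then at most $s\,e^{-s^2/128}/\sqrt{2\pi}\le8/\sqrt{2\pi e}<2$.

Consequently $|t|<\eta^2$ has probability at most $4\eta^2$, so $g(t)$ is within $2\eta$ of $\operatorname{sign}t$ in $L_2$ under both candidates. By Lemma 1, $f_{uw}$ is within $3\eta$ of $\operatorname{sign}t$. Lemma 4 and (4) give
$$|\langle f_{uw}-\operatorname{sign}t,\,q_u-q_w\rangle|\le6\eta H(q_u,q_w)\le12\eta\Psi(\rho).$$
Together with (5), this shows that the assumption of Lemma 2 holds with $\phi=1/\sqrt2-19\eta$. Given $C>1+2\sqrt2$, choose $\eta\le1/40$ so small that $1+2/\phi\le C$. Lemma 2 and part 3 of Lemma 1 give the stated number of users. ∎

## E Proof of Theorem 3

### E.1 Control over the Information in a Message

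**Lemma 7.** *Let $p_j,p_j'$, for $j=1,\dots,N$, be probability densities with respect to a probability measure $G$. Suppose that the differences $p_j-p_j'$ are pairwise orthogonal in $L_2(G)$ and have norm at most $b$. Suppose that a non-interactive $\varepsilon$-private protocol with $n$ users has, for every $j$, an output event whose probabilities under $p_j$ and $p_j'$ differ by at least $1/3$. Then $n\ge N/(41\varepsilon^2b^2)$.*

*Proof.* Fix the public randomness and a user with channel $W$. Let $\nu$ be the law of the message when the sample has law $G$. By privacy, $W(\cdot\mid z)$ has a density $W_o(z)\in[e^{-\varepsilon},e^{\varepsilon}]$ with respect to $\nu$, where $o$ denotes the message. The differences $p_j-p_j'$ have mean zero. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and applying Bessel's inequality gives
$$\sum_j\mathrm{KL}(Wp_j\,\|\,Wp_j')\le e^\varepsilon\int\sum_j\langle W_o-1,\,p_j-p_j'\rangle_{L_2(G)}^2\,d\nu(o)\le e^\varepsilon(e^\varepsilon-1)^2b^2\le9\varepsilon^2b^2 .$$
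Given the public randomness, the messages are independent. So the $N$ divergences between full transcripts sum to at most $9n\varepsilon^2b^2$. By Pinsker's inequality, each is at least $2/9$. ∎

### E.2 Construction of the Targets

Let $G$ be the standard Gaussian measure on a space with one coordinate $z_u$ for each $u\in[k]$ and one coordinate $z_{uw}=z_{wu}$ for each unordered pair. Densities and expectations in this appendix refer to $G$. For $r\in(0,1]$, put
$$\psi(x)=e^{rx-r^2/2}-1,\qquad q_u(z)=1+\psi(z_u).$$
Thus $q_u$ is $G$ shifted by $r$ in coordinate $u$. Let $\psi_+$ and $\psi_-$ be the positive and negative parts of $\psi$, and let
$$\lambda=\mathbb E\psi_+=\mathbb E\psi_-=\Psi(r)/2\ \ge\ r/3 .$$

Fix $\delta\in(0,1/2)$ with $1+2\sqrt2(1-2\delta)>C$. Let $I\subset\mathbb R$ have standard Gaussian measure $\delta$. For $u\ne w$, define
$$K_{uw}=\frac{\psi_-(z_u)\,\psi_+(z_w)\,\mathbb 1[z_{uw}\in I]}{\lambda\delta},\qquad F_{uw}=\min\{K_{uw}/2,\ q_w\},$$
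$$\tilde p_{uw}=q_u+K_{uw}-F_{uw}-F_{wu}.$$
This function is nonnegative because $F_{uw}\le K_{uw}$ and $F_{wu}\le q_u$. Since $\mathbb EK_{uw}=\lambda$, its integral is $Z=1+\lambda-2\,\mathbb EF_{uw}\ge1$, which does not depend on $u$, $w$ or $k$. Set $p_{uw}=\tilde p_{uw}/Z$, so that $\|p_{uw}-\tilde p_{uw}\|_1=Z-1$.

As $r\to0$, we have $\lambda/r\to1/\sqrt{2\pi}$ and $\psi(x)/r\to x$. Hence $K_{uw}/\lambda$ converges pointwise to
$$2\pi\,(z_u)_-\,(z_w)_+\,\mathbb 1[z_{uw}\in I]/\delta,$$
which has integral $1$. Also $q_w/\lambda\to\infty$ pointwise. Fatou's lemma gives $\liminf\mathbb EF_{uw}/\lambda\ge1/2$. Therefore
$$
Z-1=o(\lambda). \tag{6}
$$

### E.3 Control over the Distances

The functions $K_{uw}$ and $K_{wu}$ have disjoint supports, so
$$\|\tilde p_{uw}-q_u\|_1=\mathbb E[K_{uw}-F_{uw}]+\mathbb EF_{wu}=\lambda .$$
This perturbation is supported on $\{z_{uw}\in I\}$. For $i\ne u$, the function $q_u-q_i$ has $L_1$ norm $\Psi(\sqrt2r)$ and does not depend on $z_{uw}$. Integrating separately over $\{z_{uw}\notin I\}$ and $\{z_{uw}\in I\}$ gives
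$$\|\tilde p_{uw}-q_i\|_1\ge(1-\delta)\Psi(\sqrt2r)+\lambda-\delta\Psi(\sqrt2r).$$
We have $\Psi(\sqrt2r)/\lambda\to2\sqrt2$. By (6), uniformly in $k$ and $i\ne u$,
$$\|p_{uw}-q_u\|_1\le(1+o(1))\lambda,\qquad\|p_{uw}-q_i\|_1\ge\big(1+2\sqrt2(1-2\delta)-o(1)\big)\lambda .$$
So there are $r_0\in(0,1]$ and $c_0>0$, depending only on $C$, such that
$$\|p_{uw}-q_i\|_1>C\,\|p_{uw}-q_u\|_1+c_0r\qquad\text{for all } r\le r_0 \text{ and } i\ne u .$$
Set $\alpha_0=c_0r_0$ and $r=\alpha/c_0$. A $(C,\alpha,1/3)$-accurate protocol must output $u$ with probability at least $2/3$ under $p_{uw}$, and with probability at most $1/3$ under $p_{wu}$.

### E.4 Completing the Proof

The difference of the two targets is
$$v_{uw}=p_{uw}-p_{wu}=\frac{\psi(z_u)-\psi(z_w)+K_{uw}-K_{wu}}{Z}.$$
We have $\mathbb E[K_{uw}\mid z_u]=\psi_-(z_u)$ and $\mathbb E[K_{wu}\mid z_u]=\psi_+(z_u)$. Hence $\mathbb E[v_{uw}\mid z_u]=0$, and likewise $\mathbb E[v_{uw}\mid z_w]=0$. The function $v_{uw}$ depends only on $z_u$, $z_w$ and $z_{uw}$. The difference for any other unordered pair depends on at most one of $z_u,z_w$, and not on $z_{uw}$. So the $\binom k2$ differences are orthogonal.

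Since $\|\psi\|_{L_2}^2=e^{r^2}-1\le2r^2$,
$$\|v_{uw}\|_{L_2}\le2\|\psi\|_{L_2}+\frac{2\|\psi\|_{L_2}^2}{\lambda\sqrt\delta}\le\frac{15r}{\sqrt\delta}.$$
Lemma 7 with $N=\binom k2$ and $b=15\alpha/(c_0\sqrt\delta)$ proves the first claim.

For the second claim, use the same candidates with $r=\alpha\le1/2$, and let $p$ be one of them. By (4), distinct candidates are at distance $\Psi(\sqrt2r)>\alpha$, so the protocol must identify $p$. The $\lfloor k/2\rfloor$ differences $q_{2j-1}-q_{2j}$ are orthogonal and have norm at most $2r$. Lemma 7 gives the bound. ∎

## F Proof of Theorem 4

Let $K=1+2\sqrt{\ln(16\kappa)}$. Take $\eta=1/40$, $\zeta=1/(16K\kappa)$ and $\gamma$ as in Lemma 1, and let $g(x)$ be $x/K$ clipped to $[-1,1]$. Fix $u<w$ and write $\rho=\|\mu_u-\mu_w\|$, $t=t_{uw}$ and $H=H(q_u,q_w)$. Since $H\le\sqrt2\le\kappa$, the assumption gives $H\le\kappa\min\{1,\rho\}$. By Proposition 1,
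$$\langle t,q_u-q_w\rangle=\frac{\langle y_{uw},\mu_u-\mu_w\rangle}{s}\ge\frac{\min\{1,\rho\}}2\ge\frac H{2\kappa}.$$

Under either candidate, the mean of $t$ has absolute value at most $\rho/(2s)\le1$. For $x\ge0$, the probability that $|t|>K+x$ is therefore at most $2e^{-(K-1)^2/2}e^{-x^2/2}$. Integrating this bound gives
$$\mathbb E\big(t-Kg(t)\big)^2\le4e^{-(K-1)^2/2}=(8\kappa)^{-2}.$$
By Lemma 4,
$$K\langle g(t),q_u-q_w\rangle\ge\frac H{2\kappa}-\frac H{4\kappa}=\frac H{4\kappa}.$$
Part 2 of Lemma 1 and Lemma 4 now give
$$\langle f_{uw},q_u-q_w\rangle\ge\frac H{4K\kappa}-2\zeta H=\frac H{8K\kappa}\ge\frac{\|q_u-q_w\|_1}{16K\kappa}.$$
The theorem follows from Lemma 2 with $\phi=1/(16K\kappa)$ and part 3 of Lemma 1. ∎

**Boolean product distributions.** The map $T(z)=z$ is sub-Gaussian by Hoeffding's lemma. In one coordinate with mean $x$, the square root of the mass function is $\big(\sqrt{(1+x)/2},\sqrt{(1-x)/2}\big)$. Its derivative in $x$ has norm $1/(2\sqrt{1-x^2})$. The squared Hellinger distance is subadditive over products, so $H(q_u,q_w)\le\|\mu_u-\mu_w\|/(2\sqrt{1-b^2})$.

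**Exponential families.** Let $q_\vartheta$ have density $\exp(\langle\vartheta,T\rangle-A(\vartheta))$, so that the mean of $T$ is $\nabla A(\vartheta)$. The bound $\nabla^2A\preceq I$ gives
$$A(\vartheta+v)-A(\vartheta)-\langle v,\nabla A(\vartheta)\rangle\le\|v\|^2/2,$$
which is the sub-Gaussian property. It also gives
$$\int\sqrt{q_\vartheta q_{\vartheta'}}=\exp\Big(A\big(\tfrac{\vartheta+\vartheta'}2\big)-\tfrac{A(\vartheta)+A(\vartheta')}2\Big)\ge e^{-\|\vartheta-\vartheta'\|^2/8}.$$
Hence $H(q_\vartheta,q_{\vartheta'})\le\|\vartheta-\vartheta'\|/2$. Finally, $\nabla^2A\succeq I/K_0$ gives $\|\vartheta-\vartheta'\|\le K_0\|\nabla A(\vartheta)-\nabla A(\vartheta')\|$, which yields the stated value of $\kappa$.
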